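# ERROR BOUNDS FOR GLOBALLY UNIQUELY SOLVABLE SYMMETRIC CONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear complementarity problems over a symmetric cone of rank $r$ that have exactly one solution for every constant term $q$. We prove that this assumption alone makes the natural residual a global Hölder error bound, with exponent $2^{-11r}$ and a constant independent of $q$. The exponent does not depend on the dimension, and neither monotonicity nor BD-regularity is assumed. We also prove that BD-regularity is automatic at every strictly complementary solution of such a problem. In that case the global bound holds with exponent one and a constant depending on $q$. Exponential decay in $r$ cannot be avoided over the class of all symmetric cones, since on products of $3\times3$ semidefinite cones the best exponent can be at most $3^{-r/3}$. The optimal exponent for a single irreducible cone is not determined.

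## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$ with cone of squares $\mathcal K$. Given a linear transformation $L$ of $\mathbb V$ and $q\in\mathbb V$, the symmetric cone linear complementarity problem SCLCP$(L,q)$ asks for $x\in\mathbb V$ with
$$x\in\mathcal K,\qquad Lx+q\in\mathcal K,\qquad \langle x,Lx+q\rangle=0.$$
Its natural residual is
$$\operatorname{res}_q(x):=\|\phi_{\rm NR}(x,Lx+q)\|,\qquad \phi_{\rm NR}(x,y)=x-(x-y)_+,$$
where $z_+$ is the projection of $z$ onto $\mathcal K$. The transformation $L$ has the *globally uniquely solvable (GUS) property* if the problem has exactly one solution $x(q)$ for each $q$. We ask which error bound follows from this property alone.

For the nonnegative orthant the answer is classical. The GUS matrices are the $P$-matrices [18], and Mathias and Pang [16] proved that they satisfy $\|x-x(q)\|\le C\operatorname{res}_q(x)$ with $C$ independent of $q$.

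On other symmetric cones the GUS property has been studied in [8, 9, 10, 22]. It does not imply that $x(\cdot)$ is Lipschitz continuous [2], and Lipschitz estimates have needed further hypotheses. These include Cartesian and uniform $P$-properties [4, 11, 12], and regularity conditions at a solution [15, 23]. Miao and Chen [17] obtained a global error bound from an $R_0$-type condition together with BD-regularity at all solutions. A GUS transformation always has the $R_0$-property, but it need not be BD-regular.

Without regularity one expects Hölder bounds. Sturm [19] and Lourenço [14] proved bounds with exponents depending only on the rank, but their results concern convex feasibility problems. For nonmonotone GUS transformations on general symmetric cones, the best bounds known to us come from effective Łojasiewicz inequalities [13]. These have exponents $2^{-O(\dim\mathbb V)}$, which is $2^{-O(r^2)}$ for matrices of order $r$.

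We prove the following.

- If $L$ has the GUS property, there is a constant $C$ such that
$$\|x-x(q)\|\le C\big(\operatorname{res}_q(x)+\|q\|^{1-\theta}\operatorname{res}_q(x)^{\theta}\big)\qquad\text{for all }x,q\in\mathbb V. \tag{1}$$
Here $\theta=2^{-11r_0}$, and $r_0\le r$ is the total rank of the simple factors of $\mathbb V$ other than $\mathbb R$ (Theorem 5.1). For the orthant, $r_0=0$ and we recover the exponent of Mathias and Pang.
- If $L$ has the GUS property and $x(q)$ is strictly complementary, then BD-regularity holds there, and $\operatorname{res}_q$ is a global error bound with exponent one (Theorem 5.2).
- On a product of $m$ copies of the $3\times3$ semidefinite cone, there is a GUS problem for which no exponent above $3^{-m}$ is valid, even locally (Example 5.1).

The proof of (1) shows that two approximate solutions which are too far apart can be converted into two exact solutions of one problem. The obstacle is that multiple real eigenvalues of an associated pencil can become complex under small perturbations. We overcome it with a fixed point argument on an operator ball, an idea taken from the work of Krein and Fan on invariant subspaces (see [6]). Our regularity theorem is in the spirit of Wang's observation [21] that an injective quadratic map has a nonsingular Jacobian. For the optimality systems of semidefinite programs, nonsingularity under strict complementarity and nondegeneracy is due to Alizadeh, Haeberly and Overton [1].

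Section 2 collects the algebraic tools. Section 3 proves regularity at strictly complementary points. Sections 4 and 5 establish the local and global bounds, and Section 6 states what remains open.

We write $z_-=z_+-z$. The notations $a\lesssim b$ and $a=O(b)$ involve constants that depend only on $\mathbb V$ and $L$, unless stated otherwise.

## 2. Preliminaries

The facts recalled here are standard; see [7]. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Any other associative inner product is a positive multiple of it on each simple factor and gives the same projection, so this loses no generality.

Let $e$ be the identity element, and put
$$M_xy=x\circ y,\qquad Q_x=2M_x^2-M_{x^2},\qquad x\,\square\,y=M_{x\circ y}+[M_x,M_y],\qquad \{x,y,z\}=(x\,\square\,y)z.$$
Then $(x\,\square\,y)^T=y\,\square\,x$. The operator $\{x,\cdot,z\}$ is self-adjoint and equals $Q_x$ when $z=x$. If $x=\sum x_ic_i$ and $z=\sum z_ic_i$ in one Jordan frame, then on the $(i,j)$ Peirce space
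$$M_x=\tfrac12(x_i+x_j)I,\qquad \{x,\cdot,z\}=\tfrac12(x_iz_j+x_jz_i)I. \tag{2}$$

**Automorphisms.** The group $\operatorname{Aut}(\mathcal K)$ contains $Q_x$ for invertible $x$, and its Lie algebra contains every $x\,\square\,y$. We have $Q_{Q_xy}=Q_xQ_yQ_x$ and $Q_{\exp x}=\exp(2M_x)$. Each $g\in\operatorname{Aut}(\mathcal K)$ preserves rank and satisfies $(gx)^{-1}=g^{-T}x^{-1}$ for $x\succ0$.

Let $s_1(x)\ge\dots\ge s_r(x)$ be the absolute values of the eigenvalues of $x$. Since eigenvalues are Lipschitz functions, $s_j(x)$ is comparable to the distance from $x$ to the elements of rank less than $j$. As $g$ preserves rank and order, it follows that
$$s_j(gx)\lesssim\|g\|\,s_j(x),\qquad \|g\|\lesssim\|ge\|. \tag{3}$$

**Frobenius transformations.** An idempotent $c$ splits $\mathbb V$ into the eigenspaces $\mathbb V(c,1)$, $\mathbb V(c,\frac12)$, $\mathbb V(c,0)$ of $M_c$. Write $x=x_1+x_{1/2}+x_0$ accordingly. For $\xi\in\mathbb V(c,\frac12)$, the operator $Q_\xi$ maps each of $\mathbb V(c,1)$ and $\mathbb V(c,0)$ into the other. The map
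$$T_{c,\xi}\,x=x_1+(x_{1/2}+2\xi\circ x_1)+\big(x_0+2(\xi\circ x_{1/2})_0+Q_\xi x_1\big) \tag{4}$$
belongs to $\operatorname{Aut}(\mathcal K)$, with $T_{c,\xi}^{-1}=T_{c,-\xi}$ and $T_{c,\xi}^T=T_{e-c,\xi}$ [7, Section VI.3].

**The normal map.** The map $z\mapsto(z_+,z_-)$ is a homeomorphism from $\mathbb V$ onto
$$\mathcal C=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\}.$$
It is smooth at invertible $z$ (see [20]). These points correspond to the *strictly complementary* pairs, those with $x+y\succ0$. Put
$$\Phi(z)=z_--Lz_+.$$
The solutions of SCLCP$(L,q)$ are the points $z_+$ with $\Phi(z)=q$. If $\Phi$ is injective, invariance of domain shows that its range is an open cone containing $0$, hence all of $\mathbb V$. So the GUS property is equivalent to injectivity of $\Phi$. In that case $\Phi$ is a homeomorphism, and homogeneity gives
$$\|z\|\lesssim\|\Phi(z)\|. \tag{5}$$

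**Scaling.** For $g\in\operatorname{Aut}(\mathcal K)$, *scaling by $g$* replaces each pair $(h,k)$ by the *equivalent* pair $(g^{-1}h,g^Tk)$, and replaces $L$ by $L^g=g^TLg$. It preserves $\mathcal C$, and hence the GUS property (cf. [9]). It maps the subspace
$$\mathcal G(L)=\{(h,-Lh):h\in\mathbb V\}$$
onto $\mathcal G(L^g)$.

**Definition 2.1.** A pair in $\mathbb V\times\mathbb V$ is called

**(a)** *sign-consistent* if it is equivalent to $(\sum h_ic_i,\sum k_ic_i)$, where $\{c_i\}$ is a Jordan frame and $h_ik_i\ge0$ for all $i$;

**(b)** *flat* if it belongs to $\mathbb V(c,0)\times\mathbb V(c,1)$ for some idempotent $c$.

We denote by $\nu(L)\in[0,1]$ the least norm of the orthogonal projection of a flat unit pair onto $\mathcal G(L)$. The minimum exists because the set of idempotents is compact.

**Lemma 2.2.** *If $L$ has the GUS property, then $\mathcal G(L)$ contains no nonzero sign-consistent pair.*

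*Proof.* After scaling, such a pair $(h,k)$ is diagonal as in Definition 2.1(a). Then $(h_+,k_-)$ and $(h_-,k_+)$ lie in $\mathcal C$, and $k_--Lh_+=k_+-Lh_-$. Uniqueness gives $h_+=h_-$, so $h=k=0$. □

**Lemma 2.3.** *Suppose $\nu(L)>0$.*

**(a)** *For every idempotent $c$, the orthogonal projection from $\mathcal G(L)$ to $\mathbb V(c,0)\times\mathbb V(c,1)$ has a linear right inverse of norm at most $1/\nu(L)$.*

**(b)** *For $g\in\operatorname{Aut}(\mathcal K)$, we have $\nu(L^g)\ge\nu(L)/\max\{\|g\|,\|g^{-1}\|\}^2$.*

*Proof.* The adjoint of the map in (a) has least singular value at least $\nu(L)$, which proves (a).

A pair is flat exactly when its entries lie in the spans of two mutually orthogonal faces. Hence scaling preserves flatness. Let $T(h,k)=(g^{-1}h,g^Tk)$, and let $z'$ be a flat unit pair. Then $T^Tz'$ is flat, so some unit $z\in\mathcal G(L)$ satisfies
$$\langle Tz,z'\rangle\ge\nu(L)\|T^Tz'\|\ge\nu(L)/\|T^{-1}\|.$$
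Since $Tz\in\mathcal G(L^g)$ and $\|Tz\|\le\|T\|$, (b) follows. □

## 3. Regularity at strictly complementary points

An injective smooth map can have a singular derivative, as $t\mapsto t^3$ shows. In this section we prove that the normal map never behaves in this way.

**Theorem 3.1.** *Let $L$ be any linear transformation and let $\bar z$ be invertible. If $\Phi$ is injective near $\bar z$, then $\Phi'(\bar z)$ is nonsingular.*

*Proof.* After scaling, we may assume that $(\bar z_+,\bar z_-)=(c,e-c)$ for an idempotent $c$. Near this point, $\mathcal C$ is a smooth manifold of dimension $\dim\mathbb V$. For $A\in\mathbb V(c,1)$, $W\in\mathbb V(c,\frac12)$ and $B\in\mathbb V(c,0)$, put
$$x=T_{c,W}A=A+2W\circ A+Q_WA,\qquad y=T_{c,W}^{-T}B=B-2W\circ B+Q_WB.$$
Near $(A,W,B)=(c,0,e-c)$ this is an immersion into $\mathcal C$, and hence a chart.

Suppose that $\Phi'(\bar z)$ is singular. Then there is $p\ne0$ such that
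$$\ell(x,y)=\langle p,y-Lx\rangle=\langle p,y\rangle-\langle p',x\rangle,\qquad p'=L^Tp,$$
has a critical point on $\mathcal C$ at $(c,e-c)$. Differentiation in the chart gives $p'_1=0$, $p_0=0$ and $p'_{1/2}=-p_{1/2}$. Set $U=p_{1/2}$, $d=p_1+p'_0$ and $E=A-B$. Substitution gives the exact formula
$$\ell=\langle E,\;2U\circ W-Q_Wd\rangle. \tag{6}$$
Here $E$ and $d$ lie in $\mathbb V^+=\mathbb V(c,1)\oplus\mathbb V(c,0)$, while $U$ and $W$ lie in $\mathbb V^-=\mathbb V(c,\frac12)$.

*Step 1: we may assume $U\circ d=0$.* For $\xi\in\mathbb V^-$, scale by $g=T_{e-c,\xi}$. This fixes $(c,e-c)$ and replaces $(p,p')$ by $(g^{-1}p,g^Tp')$. By (4), it leaves $U$ unchanged and replaces $d$ by $d-2\xi\circ U$. Choose $\xi$ so that the new $d$ is orthogonal to $U\circ\mathbb V^-$. Since $U\circ d\in\mathbb V^-$, we then have $U\circ d=0$.

*Step 2: a normal form for $\ell$.* Let $\mathcal Z=\ker M_U$ and $\mathcal R=\mathcal Z^\perp$. The self-adjoint operator $M_U$ maps each of $\mathbb V^\pm$ into the other. Hence $\mathcal Z=\mathcal Z^+\oplus\mathcal Z^-$ and $\mathcal R=\mathcal R^+\oplus\mathcal R^-$, and $M_U:\mathcal R^+\to\mathcal R^-$ is bijective. Write $E=E'+E''$ and $W=W'+W''$, with $E',W'\in\mathcal Z$ and $E'',W''\in\mathcal R$. The base value $E=2c-e$ lies in $\mathcal Z$.

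The maps $g_t=Q_{\exp(tU)}=\exp(2tM_U)$ fix $\mathcal Z$ pointwise. Therefore
$$Q_{W'}d=Q_{g_tW'}d=g_tQ_{W'}g_td=g_tQ_{W'}d,$$
and differentiation in $t$ gives $Q_{W'}d\in\mathcal Z$. Using $\langle E,Q_Wd\rangle=\langle W,\{E,W,d\}\rangle$, we can now rewrite (6) as
$$\ell=\langle W'',Y\rangle-\langle E',Q_{W'}d\rangle,$$
where $Y$ is the $\mathcal R^-$-component of $2U\circ E''-\{E,2W'+W'',d\}$. By the inverse function theorem, $(E',Y,W',W'')$ are local coordinates.

The last term is a quadratic form in $W'$ that depends linearly on $E'$. Choose a value of $E'$, arbitrarily close to $2c-e$, at which its rank is maximal. The rank is constant near that value, so a linear change of $W'$ depending smoothly on $E'$ makes the form independent of $E'$. Thus there are points $z^*\in\mathcal C$, arbitrarily close to $(c,e-c)$, such that $\ell$ is a quadratic form (possibly zero) in some chart centered at $z^*$.

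*Step 3: the contradiction.* By invariance of domain, $(x,y)\mapsto y-Lx$ is a topological chart at $z^*$. In this chart $\{\ell>0\}$ is an open half-space with $z^*$ on its boundary. So $z^*$ has arbitrarily small neighborhoods that meet $\{\ell>0\}$ in nonempty contractible sets.

In particular, the quadratic form of Step 2 has positive index $i\ge1$. In the chart of Step 2, the set $\{\ell>0\}$ meets each centered ball in a set homotopy equivalent to $S^{i-1}$, and the inclusions between these sets are homotopy equivalences. Such an inclusion cannot factor through a contractible set. This is a contradiction. □

**Corollary 3.2.** *If $L$ has the GUS property, then $\nu(L)>0$.*

*Proof.* Otherwise a nonzero flat pair is orthogonal to $\mathcal G(L)$. It has the form $(L^Tp,p)$, with $0\ne p\in\mathbb V(c,1)$ and $L^Tp\in\mathbb V(c,0)$. The chart above shows that $\langle p,y-Lx\rangle$ is critical on $\mathcal C$ at $(c,e-c)$. This contradicts Theorem 3.1. □

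## 4. Local Error Bounds

We first prove a quantitative form of Lemma 2.2 for pairs whose distinct eigenvalues are separated. Multiple eigenvalues are allowed. We then reduce the difference of two solutions to this case.

Let $e_0,\dots,e_m$, with $m\ge1$, be orthogonal idempotents with sum $e$; we allow $e_0$ and $e_1$ to be zero. Put $\mathbb V_j=\mathbb V(e_j,1)$ and $\mathbb V_{ij}=\mathbb V(e_i,\frac12)\cap\mathbb V(e_j,\frac12)$. For $0<\rho\le1$, a pair $(\sigma,k)$ is *$\rho$-separated* if, for some such idempotents,
$$\sigma=\sum_{j=1}^m\sigma_j\ne0,\qquad k=k_0+\sum_{j=1}^m\lambda_j\sigma_j,$$
where $\sigma_j\in\mathbb V_j$, $\sigma_j^2=e_j$, $k_0\in\mathbb V_0$, $\lambda_1=0$ and $\lambda_{j+1}\ge\lambda_j+\rho$.

**Lemma 4.1.** *For every $N\ge1$ there is $\kappa>0$, depending only on $\mathbb V$ and $N$, with the following property. If $L$ has the GUS property and $z=(\sigma,k)$ is $\rho$-separated with $\|k\|\le N$, then*
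$$\operatorname{dist}(z,\mathcal G(L))\ge\kappa\,\nu(L)^4\rho^2.$$

*Proof.* Constants in this proof depend only on $\mathbb V$ and $N$. Write $\nu=\nu(L)$ and $\mathcal G=\mathcal G(L)$. A subscript $j$ denotes the component in $\mathbb V_j$. For $\zeta=(a,b)$ put
$$\pi_0\zeta=a_0,\qquad \pi_j\zeta=b_j+\lambda_jQ_\sigma a_j\quad(j\ge1).$$

*Step 1: block diagonalization near $z$.* For $D$ in the Lie algebra of $\operatorname{Aut}(\mathcal K)$, write $D\cdot(a,b)=(Da,-D^Tb)$ and $\exp(D)\cdot(a,b)=(\exp(D)a,\exp(-D^T)b)$. For $\xi\in\mathbb V$, and for $\chi\in\mathbb V_{ij}$ with $1\le i<j$, the definitions and (2) give
$$(\xi\,\square\,\sigma)\cdot z=(\sigma^2\circ\xi,\,-\{\sigma,\xi,k\}),\qquad
\big(\chi\,\square\,(\sigma_i-\sigma_j)\big)\cdot z=\big(0,\,\tfrac12(\lambda_i-\lambda_j)Q_\sigma\chi\big).$$
Given $\zeta=(a,b)$, take $\xi\perp\mathbb V_0$ with $\sigma^2\circ\xi=a-a_0$. Subtracting the first expression from $\zeta$ leaves $(a_0,\,b+\{\sigma,\xi,k\})$. Since $Q_\sigma$ is an isometry of $\mathbb V_{ij}$, the second expression can then remove the $\mathbb V_{ij}$-components. We obtain a decomposition, linear in $\zeta$,
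$$\zeta=D_\zeta\cdot z+\zeta',\qquad \|D_\zeta\|\lesssim\|\zeta\|/\rho,\qquad\|\zeta'\|\lesssim\|\zeta\|.$$
Here $\zeta'=(\pi_0\zeta,b')$, where $b'_j=\pi_j\zeta$ for $j\ge1$ and $b'$ has no component in $\mathbb V_{ij}$ for $1\le i<j$.

The map $\zeta\mapsto\exp(D_\zeta)\cdot(z+\zeta')-z$ has derivative $I$ at $0$, and its second derivative is $O(\rho^{-2})$ for $\|\zeta\|\le\rho$. It therefore has a continuous local inverse $\zeta\mapsto\zeta+O(\|\zeta\|^2/\rho^2)$ on a ball of radius $\kappa_0\rho^2$, for a constant $\kappa_0>0$. For $\zeta$ in this ball, $z+\zeta$ is thus equivalent to
$$\Big(\sigma+S_0,\ \sum_{j\ge1}(\lambda_j\sigma_j+S_j)+k'\Big),\qquad k'\in\mathbb V_0\oplus\mathbb V(e_0,\tfrac12), \tag{7}$$
where the $S_j\in\mathbb V_j$ depend continuously on $\zeta$ and
$$S_j=\pi_j\zeta+O(\|\zeta\|^2/\rho^2)\qquad(0\le j\le m). \tag{8}$$

*Step 2: a family of perturbations in $\mathcal G$.* Let $\mathbb V_*=\bigoplus_{j\ge2}\mathbb V_j$. Define $e_*$, $\pi_*$ and $S_*$ by summing over $j\ge2$. The involution $Q_\sigma$ of the algebra $\mathbb V_*$ has eigenspaces $\mathbb V_*^\pm$. For $x\in\mathbb V_*$ write $x^-=\frac12(x-Q_\sigma x)$. Put
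$$\mathcal D=\{t\in\mathbb V_*^-:t\preceq e_*\},\qquad X(t)=\{x\in\mathcal K\cap\mathbb V_*:\operatorname{tr}x=\langle x,t\rangle=1\}.$$
Applying $Q_\sigma$ shows that $-e_*\preceq t\preceq e_*$ on $\mathcal D$, so $\mathcal D$ is compact and convex. Since $t=0$ is a Slater point, the normal cone of $\mathcal D$ at $t$, taken in $\mathbb V_*^-$, is
$$\{0\}\cup\{sx^-:s\ge0,\ x\in X(t)\}. \tag{9}$$

Fix $t\in\mathcal D$, and let $u$ be its spectral idempotent for the eigenvalue $1$ (possibly $u=0$). Then $Q_\sigma u$ is its spectral idempotent for $-1$, which is orthogonal to $u$. Put $c=e_1+u$. Every $x\in X(t)$ lies in $\mathbb V(u,1)$ and satisfies $Q_\sigma x_j\in\mathbb V(c,0)$ for all $j\ge2$.

By Lemma 2.3(a), there is $v=(a,b)\in\mathcal G$ with $\|v\|\lesssim1/\nu$ such that $a$ has component $0$ in $\mathbb V(c,0)$ and $b$ has component $\sigma_1+u$ in $\mathbb V(c,1)$. Then $\pi_0v=0$ and $\pi_1v=\sigma_1$. For $x\in X(t)$,
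$$\langle\pi_*v,x\rangle=\langle b,x\rangle+\sum_{j\ge2}\lambda_j\langle a,Q_\sigma x_j\rangle=1.$$
The graph of $X$ is compact, so $\langle\pi_*v,x\rangle>\frac12$ on $X(t')$ for all $t'$ near $t$. A partition of unity now gives a continuous map $v:\mathcal D\to\mathcal G$ with
$$\|v(t)\|\lesssim1/\nu,\qquad\pi_0v(t)=0,\qquad\pi_1v(t)=\sigma_1,\qquad\langle\pi_*v(t),x\rangle\ge\tfrac12\quad(x\in X(t)). \tag{10}$$
Lemma 2.3(a) with $c=e_1$ also gives a linear right inverse $\Lambda:\mathbb V_0\times\mathbb V_1\to\mathcal G$ of $(\pi_0,\pi_1)$, with $\|\Lambda\|\le1/\nu$.

*Step 3: a fixed point.* Let $\gamma>0$ be a sufficiently small constant, and put $\tau=\gamma^2\nu^3\rho^2$ and $R=\gamma\nu\tau$. Suppose the lemma fails with $\kappa=\gamma^4$. Then $z+\bar\zeta\in\mathcal G$ for some $\bar\zeta$ with $\|\bar\zeta\|\le\gamma R$.

Let $\mathcal B$ be the closed ball of radius $R$ in $\mathbb V_0\times\mathbb V_1$. For $(\omega,t)\in\mathcal B\times\mathcal D$ put
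$$\zeta=\bar\zeta+\tau v(t)+\Lambda\omega.$$
Then $z+\zeta\in\mathcal G$ and $\|\zeta\|\lesssim\gamma^2\nu^2\rho^2$. Step 1 applies, and the error in (8) is $O(\gamma R)$. Also $\|\Lambda\omega\|\le\gamma\tau$. Hence (10) gives
$$F_1:=(S_0,\,S_1-\tau\sigma_1)=\omega+O(\gamma R), \tag{11}$$
$$\langle S_*,x\rangle\ge\tau/2-O(\gamma\tau)>0\qquad(x\in X(t)). \tag{12}$$

Define $F_2=(Q_{e+t}S_*)^-$. A continuous variational inequality on a compact convex set has a solution [5, Corollary 2.2.5]. So at some $(\omega,t)$ the vector $-(F_1,F_2)$ is normal to $\mathcal B\times\mathcal D$. Fix this point.

If $\|\omega\|=R$, then (11) gives $\langle F_1,\omega\rangle>0$, which is incompatible with $-F_1$ being normal to $\mathcal B$. Thus $\omega$ is interior and $F_1=0$.

For $x\in X(t)$ we have $Q_{e+t}x=4x$ and $Q_{e+t}Q_\sigma x=0$. By (12),
$$\langle F_2,x^-\rangle=2\langle S_*,x\rangle>0.$$
If $X(t)$ were nonempty, (9) would give $F_2=-sx^-$ for some $s\ge0$ and $x\in X(t)$, contradicting this inequality. So $X(t)$ is empty. Consequently all eigenvalues of $t$ lie in $(-1,1)$, and $F_2=0$.

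*Step 4: the pair $z+\zeta$ is sign-consistent.* Put
$$p=\exp(\operatorname{artanh}t)=(e+t)\circ(e-t^2)^{-1/2}.$$
Odd powers of $t$ lie in $\mathbb V_*^-$, so $\sigma_j\circ\operatorname{artanh}t=0$ for every $j$. Thus $Q_p$ fixes every $\sigma_j$. It also preserves the spaces $\mathbb V_j$ and $\mathbb V(e_0,\frac12)$.

Since $F_2=0$ and $t^2\in\mathbb V_*^+$, the element
$$\hat S=Q_pS_*=Q_{(e-t^2)^{-1/2}}Q_{e+t}S_*$$
lies in $\mathbb V_*^+$. Hence $\hat S_j$ and $\sigma_j$ share a Jordan frame of $\mathbb V_j$ for each $j\ge2$. From $Q_pQ_\sigma Q_p=Q_{Q_p\sigma}=Q_\sigma$ we also obtain
$$\|\hat S\|^2=\langle\hat S,Q_\sigma\hat S\rangle=\langle S_*,Q_\sigma S_*\rangle\le\|S_*\|^2<\rho^2.$$

Because $F_1=0$, scaling (7) by $Q_p$ gives the pair $(\sigma,\hat k+Q_pk')$, where
$$\hat k=\tau\sigma_1+\sum_{j\ge2}(\lambda_j\sigma_j+\hat S_j).$$
Let $f=e-e_0$. In a common Jordan frame of $\mathbb V(f,1)$, the eigenvalues of $\hat k$ are nonzero and have the same signs as those of $\sigma$.

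By (2), $M_{\hat k}$ is invertible on $\mathbb V(f,\frac12)$. By (4), some $T_{f,\xi}$ therefore maps $\hat k+Q_pk'$ to $\hat k+k''$ with $k''\in\mathbb V_0$, while $T_{f,\xi}^{-T}$ fixes $\sigma$. The pair $(\sigma,\hat k+k'')$ is nonzero and sign-consistent, and it is equivalent to $z+\zeta\in\mathcal G$. This contradicts Lemma 2.2. □

**Theorem 4.2.** *If $L$ has the GUS property, then*
$$\|x(q_1)-x(q_2)\|\lesssim\|q_1-q_2\|^{2^{-11r}}\qquad\text{whenever }\|q_1\|,\|q_2\|\le1.$$

*Proof.* Assume $x(q_1)\ne x(q_2)$, and let $z_i=\Phi^{-1}(q_i)$. For $0<\mu\le1$ and $i=1,2$ put
$$x_i=\tfrac12\big((z_i^2+4\mu e)^{1/2}+z_i\big),\qquad y_i=x_i-z_i=\mu x_i^{-1}.$$
These elements are interior to $\mathcal K$ and have norm $O(1)$ by (5). Let
$$h=x_1-x_2,\qquad k=y_2-y_1,\qquad\varepsilon=\|k+Lh\|.$$
As $\mu\to0$, we have $h\to x(q_1)-x(q_2)$ and $\varepsilon\to\|q_1-q_2\|$. It suffices to prove $\varepsilon\gtrsim s_1(h)^{2^{11r}}$ for all small $\mu$. Below, a prime denotes a scaled element: $x_i'=g^{-1}x_i$, $y_i'=g^Ty_i$, $h'=g^{-1}h$ and $k'=g^Tk$.

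*Step 1: choice of a scale.* Start with $g=Q_{x_1^{1/2}}$. In a Jordan frame $\{c_i\}$ of $x_2'$ we have
$$x_1'=e,\qquad y_1'=\mu e,\qquad x_2'=\sum\beta_ic_i,\qquad y_2'=\sum\mu\beta_i^{-1}c_i.$$
The products of corresponding eigenvalues of $h'$ and $k'$ are $\alpha_i=\mu(1-\beta_i)^2/\beta_i\ge0$. Order them increasingly, and put $\alpha_0=0$.

Let $\rho_0=\min\{s_1(h),\gamma\}$, where $\gamma\in(0,1)$ is a small constant depending only on $\mathbb V$ and $L$. Put $\rho_{j+1}=\rho_j^{40}$. We take $\mu$ so small that $\mu\le\rho_{2r}$, which is possible because $h$ has a nonzero limit. Among the $2r$ intervals $(\rho_{j+1},\rho_j)$, $0\le j<2r$, at least one contains none of the $2r-1$ numbers
$$\alpha_i-\alpha_{i-1}\quad(1\le i\le r),\qquad s_i(h)\quad(2\le i\le r).$$
Call this interval $(\eta,\rho)$, so that $\eta=\rho^{40}$ and $s_1(h)\ge\rho$.

The numbers $\alpha_0,\dots,\alpha_r$ now fall into groups of diameter at most $r\eta$, separated by gaps of at least $\rho$. Let $J$ be the set of indices outside the group of $\alpha_0$. Put $c=\sum_{i\in J}c_i$ and $f=e-c$.

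*Step 2: a well-conditioned scaling.* The four elements $x_i',y_i'$ lie in the subalgebra
$$\mathbb W=\operatorname{span}\{c_i:i\in J\}\oplus\mathbb V(f,1).$$
Let $w\succ0$ be the projection of $g^Te$ onto $\mathbb W$, and replace $g$ by $gQ_{w^{-1/2}}$. The four elements remain in $\mathbb W$, and the projection of $a:=g^Te$ onto $\mathbb W$ is now $e$. Thus $\operatorname{tr}a=r$, and $\|g\|=\|g^T\|\lesssim1$ by (3). Also $\operatorname{tr}x_i'=\langle a,x_i'\rangle=\operatorname{tr}x_i$. So all four scaled elements have norm $O(1)$.

Write
$$h'=\sum_{i\in J}h_ic_i+h_f,\qquad k'=\sum_{i\in J}k_ic_i+k_f,\qquad h_f,k_f\in\mathbb V(f,1).$$
For $i\in J$ we still have $h_ik_i=\alpha_i\ge\rho$, so $|h_i|,|k_i|\gtrsim\rho$. Since $a^{-1}=g^{-1}e$,
$$|k_i|\langle a^{-1},c_i\rangle\le\langle a^{-1},y_1'+y_2'\rangle=\operatorname{tr}(y_1+y_2)\lesssim1.$$
Therefore $\langle a^{-1},c\rangle\lesssim1/\rho$.

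The component of $a$ in $\mathbb V(f,1)$ is $f$. By (4), $a=T_{f,\xi}(f+b)$ with $\|\xi\|\lesssim1$ and $b$ positive definite in $\mathbb V(c,1)$. Hence $a^{-1}=T_{c,-\xi}(f+b^{-1})$, and its component in $\mathbb V(c,1)$ is $b^{-1}$. It follows that $\|b^{-1}\|\lesssim1/\rho$, and then that $\|a^{-1}\|\lesssim1/\rho$. By (3),
$$\|g\|\lesssim1,\qquad\|g^{-1}\|\lesssim1/\rho. \tag{13}$$

*Step 3: the block $\mathbb V(f,1)$.* Let $X$ and $Y$ be the components of $x_1'+x_2'$ and $y_1'+y_2'$ in $\mathbb V(f,1)$. Step 2 did not change their inner product, so
$$\langle X,Y\rangle=\sum_{1\le i\le r,\ i\notin J}(\alpha_i+4\mu)\lesssim\eta.$$
For $u,u'\in\mathcal K$ of norm $O(1)$ we have $(u-u')^2\preceq2(u^2+u'^2)\preceq C(u+u')$. Thus $h_f^2\preceq CX$ and $k_f^2\preceq CY$, which gives $\langle h_f^2,k_f^2\rangle\lesssim\eta$.

By (3) and (13), $s_j(h)\lesssim s_j(h')\lesssim s_j(h)/\rho$. So each eigenvalue of $h'$ is either *large*, with modulus $\gtrsim\rho$, or *small*, with modulus $\lesssim\eta/\rho$. At least one is large, and so is every $h_i$ with $i\in J$.

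Split $f=e_1+e_0$ into the spectral idempotents of $h_f$ for its large and small eigenvalues, respectively. Let $k_0$ be the component of $k_f$ in $\mathbb V(e_0,1)$. Then
$$\tfrac12\|k_f-k_0\|^2\le\langle e_1\circ k_f,k_f\rangle=\langle e_1,k_f^2\rangle\lesssim\eta/\rho^2.$$

*Step 4: reduction to Lemma 4.1.* Let $w'$ be obtained from $|h'|^{1/2}$ by replacing its component in $\mathbb V(e_0,1)$ by $e_0$. Replace $g$ by $gQ_{w'}$. Now $\|g\|\lesssim1$ and $\|g^{-1}\|\lesssim\rho^{-2}$. The large eigenvalues of $h'$ become $\pm1$, the small ones are unchanged, and
$$k'=\sum_{i\in J}\alpha_i\operatorname{sgn}(h_i)\,c_i+k_0+O(\sqrt\eta/\rho).$$
Discard this error term and the small eigenvalues of $h'$, and replace each $\alpha_i$ by the least member of its group. The result is a $\rho$-separated pair $z$ of norm $O(1)$, with
$$\|z-(h',k')\|\lesssim\sqrt\eta/\rho=\rho^{19}.$$

Moreover $\|k'+L^gh'\|=\|g^T(k+Lh)\|\lesssim\varepsilon$. Corollary 3.2 and Lemma 2.3(b) give $\nu(L^g)\gtrsim\rho^4$. Applying Lemma 4.1 to $L^g$, we find
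$$\rho^{18}\lesssim\operatorname{dist}(z,\mathcal G(L^g))\lesssim\varepsilon+\rho^{19}.$$
The constants here do not depend on $\gamma$, and $\rho\le\gamma$. For small $\gamma$ we conclude that $\varepsilon\gtrsim\rho^{18}\ge\rho_0^{40^{2r}}$. Since $40^2<2^{11}$ and $s_1(h)\lesssim1$, the theorem follows. □

## 5. Global Error Bound

We now remove the bound on $q$ and the contribution of the polyhedral factors. Write $\mathbb V=\mathbb V'\times\mathbb R^l$, where $\mathbb V'$ has no one-dimensional simple factor. Its rank is $r_0=r-l$.

**Theorem 5.1.** *Let $L$ have the GUS property and put $\theta=2^{-11r_0}$. There is $C>0$, depending only on $\mathbb V$ and $L$, such that for all $x,q,\tilde q\in\mathbb V$,*
$$\|x(q)-x(\tilde q)\|\le C(\|q\|+\|\tilde q\|)^{1-\theta}\|q-\tilde q\|^\theta \tag{14}$$
*and*
$$\|x-x(q)\|\le C\big(\operatorname{res}_q(x)+\|q\|^{1-\theta}\operatorname{res}_q(x)^\theta\big).$$

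*Proof.* Let $I\subset\{1,\dots,l\}$ have complement $J$, and let the index $0$ refer to the factor $\mathbb V'$. The block $L_{II}$ is nonsingular. Otherwise a nonzero kernel vector $h$ supported on $I$ would give a sign-consistent pair $(h,-Lh)$.

The Schur complement $L_I=L_{00}-L_{0I}L_{II}^{-1}L_{I0}$ has the GUS property on $\mathbb V'$. To see this, let $(x_0,y_0)$ and $(\tilde x_0,\tilde y_0)$ be two solution pairs of one problem for $L_I$. Extend them to $\mathbb V$ by taking $x_J=\tilde x_J=0$ and $y_I=\tilde y_I=0$, and choosing the remaining entries nonnegative with
$$x_I-\tilde x_I=-L_{II}^{-1}L_{I0}(x_0-\tilde x_0),\qquad y_J-\tilde y_J=(L(x-\tilde x))_J.$$
The extended pairs solve one problem for $L$, so they coincide.

Let $\mathcal Q_I$ be the set of $q$ with $\|q\|\le1$ whose solution pair has $y_I=0$ and $x_J=0$. For such $q$, the element $x_0$ solves SCLCP$(L_I,\,q_0-L_{0I}L_{II}^{-1}q_I)$, and $x_I$ is a linear function of $(x_0,q)$. By Theorem 4.2 and homogeneity, $x(\cdot)$ is $\theta$-Hölder on $\mathcal Q_I$. If $\mathbb V'=\{0\}$, it is linear there.

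Now let $\|q\|,\|\tilde q\|\le1$. The image of the segment $[q,\tilde q]$ under $x(\cdot)$ is connected, and it is covered by $2^l$ sets of diameter $O(\|q-\tilde q\|^\theta)$. Its diameter is therefore $O(\|q-\tilde q\|^\theta)$. Positive homogeneity gives (14).

Finally, given $x$ and $q$, put $y=Lx+q$ and $\phi=\phi_{\rm NR}(x,y)$. Then $(x-\phi,y-\phi)=((x-y)_+,(x-y)_-)\in\mathcal C$, so
$$x-\phi=x\big(q+(L-I)\phi\big). \tag{15}$$
Combining (14) and (15) proves the error bound. □

**Theorem 5.2.** *Let $L$ have the GUS property, and suppose that $\bar x=x(q)$ satisfies $\bar x+(L\bar x+q)\succ0$. Then $x\mapsto\phi_{\rm NR}(x,Lx+q)$ is smooth near $\bar x$ with nonsingular derivative, and in particular is BD-regular there. Moreover, there is $C_q>0$ such that*
$$\|x-x(q)\|\le C_q\operatorname{res}_q(x)\qquad\text{for all }x\in\mathbb V.$$

*Proof.* The element $\bar z=\Phi^{-1}(q)$ is invertible. Let $P$ be the derivative of $z\mapsto z_+$ at $\bar z$. By Theorem 3.1, $-\Phi'(\bar z)=I-(I-L)P$ is nonsingular. The derivative of the residual map at $\bar x$ is $I-P(I-L)$, which has the same determinant.

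The inverse function theorem gives $\|x(\tilde q)-x(q)\|\le C_q'\|\tilde q-q\|$ for $\tilde q$ near $q$. By (5), this holds for all $\tilde q$ after $C_q'$ is enlarged. Now apply (15). □

Let $\psi_{\rm FB}$ be the Fischer–Burmeister merit function, and let $\psi_{\rm MS}$ be the implicit Lagrangian with parameter $\alpha>1$. Each lies between two positive constant multiples of $\operatorname{res}_q^2$, by [3] and [17, Theorems 3.1 and 3.2]. This gives the following consequence.

**Corollary 5.3.** *Under their respective hypotheses, the error bounds in Theorems 5.1 and 5.2 remain true with $\operatorname{res}_q$ replaced by $\sqrt{\psi_{\rm FB}}$ or $\sqrt{\psi_{\rm MS}}$. In the latter case the constants also depend on $\alpha$.*

The next example shows that an exponent valid for all symmetric cones of rank $r$ must decay exponentially in $r$. It also shows that strict complementarity cannot be dropped from Theorem 5.2.

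**Example 5.1.** *Let $\mathbb S^3$ be the algebra of real symmetric $3\times3$ matrices. On $(\mathbb S^3)^m$, which has rank $3m$, there are a GUS transformation $L$ and an element $q$ for which no bound $\|x-x(q)\|\le C\operatorname{res}_q(x)^{\vartheta}$ with $\vartheta>3^{-m}$ holds near $x(q)$.*

Let $E_{ij}$ be the matrix units, and put $F_{ij}=E_{ij}+E_{ji}$ for $i<j$. Let $L_0$ fix $E_{11}$, $E_{22}$, $E_{33}$ and $F_{13}$, and set
$$L_0F_{12}=-F_{23},\qquad L_0F_{23}=F_{12}+F_{23}.$$
Then $\langle L_0h,h\rangle=\|h-h_{12}F_{12}\|^2$.

Consider two pairs $(x_i,y_i)$ in a bounded subset of $\mathcal C$, and put $q_i=y_i-L_0x_i$. Let $h=x_1-x_2$, $\delta=\|h\|$ and $\varepsilon=\|q_1-q_2\|$. Expanding $\langle h,y_1-y_2\rangle$ gives
$$\|h-h_{12}F_{12}\|^2+\langle x_1,y_2\rangle+\langle x_2,y_1\rangle\le\varepsilon\delta.$$
Positive semidefinite matrices satisfy $\|xy\|^2\le\|x\|\|y\|\langle x,y\rangle$. So the matrix product $h(y_1-y_2)=-x_1y_2-x_2y_1$ is $O(\sqrt{\varepsilon\delta})$. Since $F_{12}F_{23}=E_{13}$, this product also equals $-h_{12}^2E_{13}+O(\sqrt{\varepsilon\delta})$. Hence $\delta^2=O(\sqrt{\varepsilon\delta})$, that is,
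$$\delta=O(\varepsilon^{1/3}), \tag{16}$$
with a constant depending on the bounded set. Taking $\varepsilon=0$ shows that $L_0$ has the GUS property.

The vectors $u=(1,t,t^2/2)^T$ and $w=(t^2/2,-t,1)^T$ are orthogonal, and
$$ww^T-L_0(uu^T)=\bar q-t^3p+O(t^4),\qquad \bar q=E_{33}-E_{11},\quad p=F_{12}+\tfrac12F_{23}.$$
Let $X(s)$ solve SCLCP$(L_0,\bar q-sp)$. By (16), $X(t^3)=uu^T+O(t^{4/3})$. Thus $X(0)=E_{11}$, and $X(s)_{12}\sim s^{1/3}$ as $s\downarrow0$.

On $(\mathbb S^3)^m$ take $q=(\bar q,\dots,\bar q)$ and
$$(Lx)_1=L_0x_1,\qquad(Lx)_i=L_0x_i-(x_{i-1})_{12}\,p\quad(2\le i\le m).$$
Solving block by block shows that $L$ has the GUS property and that $x(q)=(E_{11},\dots,E_{11})$. Put $x_1=X(s)$ and $x_i=X((x_{i-1})_{12})$ for $i\ge2$. Only the first block contributes to the residual, so $\operatorname{res}_q(x)=O(s)$. On the other hand,
$$\|x-x(q)\|\ge(x_m)_{12}\sim s^{3^{-m}}.$$

## 6. Concluding Remarks

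For linear problems over any symmetric cone, global uniqueness implies a global Hölder error bound whose exponent depends only on the rank and whose constant is uniform in $q$. At strictly complementary solutions it also implies BD-regularity and a bound with exponent one. If $\theta_r$ is the supremum of the exponents for which (1) holds for all GUS transformations on all symmetric cones of rank at most $r$, then
$$2^{-11r}\le\theta_r\le3^{-\lfloor r/3\rfloor}.$$
Thus $\log(1/\theta_r)$ grows linearly in $r$. We have not optimized the number $11$.

The example giving the upper estimate uses reducible cones. We do not know whether exponential decay also occurs on the cone of positive semidefinite matrices of order $r$, or whether irreducibility forces an exponent independent of $r$.

## REFERENCES

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim., **8** (1998), 746–768.

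[2] R. Balaji, T. Parthasarathy, D. Sampangi Raman and V. Vetrivel, *On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems*, Math. Oper. Res., **30** (2005), 462–471.

[3] S.-J. Bi, S.-H. Pan and J.-S. Chen, *The same growth of FB and NR symmetric cone complementarity functions*, Optim. Lett., **6** (2012), 153–162.

[4] X. Chen and H. Qi, *Cartesian P-property and its applications to the semidefinite linear complementarity problem*, Math. Program., **106** (2006), 177–201.

[5] F. Facchinei and J.-S. Pang, "Finite-Dimensional Variational Inequalities and Complementarity Problems," Volume I, Springer, New York, 2003.

[6] K. Fan, *Invariant subspaces of certain linear operators*, Bull. Amer. Math. Soc., **69** (1963), 773–777.

[7] J. Faraut and A. Korányi, "Analysis on Symmetric Cones," Oxford University Press, New York, 1994.

[8] M. S. Gowda and Y. Song, *On semidefinite linear complementarity problems*, Math. Program., **88** (2000), 575–587.

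[9] M. S. Gowda and R. Sznajder, *Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras*, Math. Oper. Res., **31** (2006), 109–123.

[10] M. S. Gowda, R. Sznajder and J. Tao, *Some P-properties for linear transformations on Euclidean Jordan algebras*, Linear Algebra Appl., **393** (2004), 203–232.

[11] L. Kong, L. Tunçel and N. Xiu, *Vector-valued implicit Lagrangian for symmetric cone complementarity problems*, Asia-Pac. J. Oper. Res., **26** (2009), 199–233.

[12] L. Kong, L. Tunçel and N. Xiu, *Homogeneous cone complementarity problems and P properties*, arXiv:0904.1827.

[13] K. Kurdyka, S. Spodzieja and A. Szlachcińska, *Metric properties of semialgebraic mappings*, arXiv:1412.5088.

[14] B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Math. Program., **186** (2021), 1–48.

[15] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

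[16] R. Mathias and J.-S. Pang, *Error bounds for the linear complementarity problem with a P-matrix*, Linear Algebra Appl., **132** (1990), 123–136.

[17] X.-H. Miao and J.-S. Chen, *Error bounds for symmetric cone complementarity problems*, Numer. Algebra Control Optim., **3** (2013), 627–641.

[18] H. Samelson, R. M. Thrall and O. Wesler, *A partition theorem for Euclidean $n$-space*, Proc. Amer. Math. Soc., **9** (1958), 805–807.

[19] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., **10** (2000), 1228–1248.

[20] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Math. Oper. Res., **33** (2008), 421–445.

[21] S. S.-S. Wang, *A Jacobian criterion for separability*, J. Algebra, **65** (1980), 453–494.

[22] W. H. Yang and X. Yuan, *The GUS-property of second-order cone linear complementarity problems*, Math. Program., **141** (2013), 295–317.

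[23] J. J. Ye and J. Zhou, *Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems*, arXiv:1706.04723.
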